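# Feed-Back Learning from Positive Data: A Characterization up to One Query

Claude

*Autonomous unpublished manuscript*

**Abstract**

An incremental learner reads a positive presentation of a concept one example at a time. Besides its last hypothesis, it may keep a bounded number of examples, or ask a bounded number of *feed-back* queries of the form "has $y$ occurred before?" Lange and Zeugmann proved that, for indexable classes, learners with bounded example memory and learners with one query per round are strictly weaker than conservative learners. They asked for necessary and sufficient conditions for these models. We sharpen their theorem in three ways.

First, one stored example together with one query gives exactly the power of conservative learning, whereas no finite number of queries alone does.

Second, we introduce *tell-tale trees*. Every class learnable with $k$ queries per round has a tree of width $k$, and every class with such a tree is learnable with $k+1$ queries. This characterizes learning with boundedly many queries, and with finitely many queries, exactly.

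Third, the loss of one query is unavoidable. Having a tell-tale tree is an arithmetical property, but learnability with any fixed positive number of queries is $\Pi^1_1$-complete. So is learnability with any fixed positive number of stored examples.

As an application, a class of finite thickness is learnable with one query iff it is conservatively learnable.

**Key words:** Inductive inference, Incremental learning, Feed-back queries, Tell-tale sets

## 1. INTRODUCTION

In Gold's [8] model, a learner receives an enumeration of an unknown concept and must settle on a correct description of it. The learner may consult all earlier examples whenever it likes. Incremental models withdraw this privilege. An *iterative* learner (Wiehagen [17]) sees only its last hypothesis and the current example. A *bounded example memory* learner (Fulk, Jain and Osherson [7]) may also keep $m$ examples of its choice. A *feed-back* learner (Lange and Zeugmann [14]) may instead ask, once per round, whether some element has already occurred. The corresponding learning types are denoted by $IT$, $BEM_m$ and $FB$.

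The main theorem of Lange and Zeugmann [14, Theorem 5] compares these types with conservative learning, in which a hypothesis is given up only when the data contradict it. For indexable classes,

$$IT\subset CONSV,\qquad FB\subset CONSV,\qquad \bigcup_m BEM_m\subset CONSV,$$

where $\subset$ denotes proper inclusion. The theorem does not say which conservatively learnable classes are lost, or what would have to be added to regain them. Its authors close by asking for necessary and sufficient conditions for the incremental models.

The closest later work is that of Case, Jain, Lange and Zeugmann [5]. They introduced the types $FB_k$, with $k$ queries per round, and showed that these form a proper hierarchy. They also showed that the hierarchy collapses to one query for indexable classes consisting of infinite concepts. Other variants include noisy and negative data [12], ordinal bounds on the memory [4], additional information such as the largest example seen [9], and automatic learners with queries and restricted memory [6]. Recently, Kleinberg, Mehrotra, Saberi and Velegkas [11] studied generation with bounded memory and approximate incremental identification of finite classes. To our knowledge, none of this work characterizes feed-back learning of arbitrary indexable classes.

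Let $INC(m,k)$ denote learning with $m$ stored examples and $k$ queries, where $*$ means finitely many. Let $TT_k$ be the collection of classes that have a tell-tale tree of width $k$ (cf. Definition 4). We prove

$$IT\subset TT_0\subset FB\subset TT_1\subset FB_2\subset TT_2\subset\cdots\subset TT_*=FB_*\subset INC(1,1)=INC(*,*)=CONSV. \tag{1}$$

The equalities on the right show what closes the gap found in [14] (cf. Theorem 1). Our main result is the interleaving on the left (cf. Theorem 2). A tell-tale tree is a system of decidable sets whose definition mentions neither presentations nor convergence. Its least possible width determines the number of queries needed up to an additive one.

One might hope to remove this slack by a better definition. However, no arithmetical condition is equivalent to membership in $FB_k$ or in $BEM_m$, for any fixed $k,m\geq1$ (cf. Theorem 4). The classical tell-tale conditions [1, 13] are arithmetical, and so are the learning criteria classified by Beros [2]. Thus, if one asks for conditions of the classical kind, the problem from [14] has a negative answer for each single $FB_k$ and a positive answer for their union.

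Section 2 contains the definitions. Subsection 3.1 treats the combination of memory and queries, Subsection 3.2 the characterization, and Subsection 3.3 its optimality. Subsection 3.4 applies the characterization to classes of finite thickness. Open problems are collected in Section 4.

## 2. FORMALIZING MEMORY AND FEED-BACK

The learning domain is $\mathbb N$; other domains are identified with $\mathbb N$ by computable codings. We write $[0,n]=\{0,\dots,n\}$. By $D^*$ we denote the set of finite sequences over $D$, and by $\sigma^+$ the set of elements occurring in $\sigma$. Juxtaposition denotes concatenation. A ***text*** for a non-empty set $c$ is an infinite sequence whose range is $c$.

A class $\mathcal C$ of non-empty concepts is ***indexable*** if it has an enumeration $(c_i)_{i\in\mathbb N}$ for which "$x\in c_i$" is decidable in $x$ and $i$. A ***hypothesis space*** is any uniformly decidable family $(h_q)_{q\in\mathbb N}$. As in [14], it may be chosen to suit the class. We admit empty hypotheses. This changes nothing, since [14] allows hypotheses over a larger domain, where a singleton outside the learning domain serves the same purpose.

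For a learner $M$, let $M(\sigma)$ be its hypothesis after reading $\sigma$. We say that $M$ ***learns*** $\mathcal C$ if, on every text for every $c\in\mathcal C$, its hypotheses are defined and converge to some $q$ with $h_q=c$.

DEFINITION 1 (cf. [5, 7, 14]). *Let $m,k\in\mathbb N\cup\{*\}$. An* ***$(m,k)$-learner*** *is an algorithm that starts with a fixed hypothesis and an empty memory, and works in rounds. In each round it receives its last hypothesis $q$, its memory $S$, and the next example $x$.*

(1) *From $q,S,x$ it computes a list of at most $k$ elements. For each of them it is told whether it was the example of an earlier round.*

(2) *From $q,S,x$ and the answers it computes a new hypothesis and a new memory $S'\subseteq S\cup\{x\}$ with at most $m$ elements.*

*The bound $*$ only demands finiteness. $INC(m,k)$ is the collection of indexable classes learned by some $(m,k)$-learner with respect to some hypothesis space.*

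Thus $IT=INC(0,0)$, $BEM_m=INC(m,0)$, $FB_k=INC(0,k)$ and $FB=FB_1$. The memory need not converge. A learner may be undefined on sequences that do not begin a text for a concept in the class.

DEFINITION 2 (Angluin [1]). *A learner with access to all earlier examples is* ***conservative*** *if, on texts for concepts in the class, $M(\sigma\tau)\neq M(\sigma)$ implies $(\sigma\tau)^+\not\subseteq h_{M(\sigma)}$. The resulting learning type is $CONSV$.*

DEFINITION 3. *A* ***tell-tale system*** *for $\mathcal C$ consists of a uniformly decidable family $(K_j)_{j\in\mathbb N}$ containing every concept of $\mathcal C$, and finite non-empty sets $R_j\subseteq K_j$, computable from $j$ as finite lists, such that no $c\in\mathcal C$ satisfies $R_j\subseteq c\subset K_j$ for any $j$.*

We use the following two known results.

PROPOSITION 1 (Blum and Blum [3]). *If $M$ learns $c$, then every $\rho\in c^*$ has an extension $\sigma\in c^*$ such that $h_{M(\sigma)}=c$ and $M(\sigma\tau)=M(\sigma)$ for all $\tau\in c^*$.*

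Such a $\sigma$ is a ***locking sequence*** for $c$. Its extensions within $c^*$ are locking sequences as well.

PROPOSITION 2 (Lange and Zeugmann [13]). *An indexable class belongs to $CONSV$ iff it has a tell-tale system.*

Given a tell-tale system and a finite set $P$, let $j(P,n)$ be the least $j\le n$ with $R_j\subseteq P\subseteq K_j$, if there is one.

OBSERVATION 1. *Let $c\in\mathcal C$. If $P$ increases to $c$ and $n$ tends to infinity, then $j(P,n)$ is eventually the least $j$ with $K_j=c$.*

Indeed, every smaller $j$ satisfies $R_j\not\subseteq c$ or $c\not\subseteq K_j$.

## 3. RESULTS

We first determine which combinations of memory and queries reach $CONSV$. Then we describe what queries achieve on their own.

### 3.1. *On the Gap to Conservative Learning*

Let $M$ be a $(*,*)$-learner for $\mathcal C=\{c_i\mid i\in\mathbb N\}$. Call $\sigma$ ***stable*** on a set $D\supseteq\sigma^+$ if $M(\sigma\tau)=M(\sigma)$ for all $\tau\in D^*$.

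For finite $D\subseteq c_i$, stability is decidable. The future behavior of $M$ depends only on the triple formed by its hypothesis, its memory and the set of examples seen. Over $D$, only finitely many triples have hypothesis $M(\sigma)$. Hence we can explore the triples reachable from $\sigma$ until either the hypothesis changes or no new triple appears. All computations involved halt, since $D\subseteq c_i$.

Call a pair $(\sigma,i)$ ***good*** if $\emptyset\ne\sigma^+\subseteq c_i$, $\sigma^+\subseteq h_{M(\sigma)}$, and $\sigma$ is stable on $\sigma^+$. Goodness is decidable by testing the conditions in this order. For a good pair, put $D_x=\sigma^+\cup(c_i\cap[0,x])$ and

$$B(\sigma,i)=\sigma^+\cup\{x\in c_i\mid D_x\subseteq h_{M(\sigma)}\text{ and }\sigma\text{ is stable on }D_x\}.$$

These sets are uniformly decidable. Cutting a hypothesis off where stability fails is a device from [15].

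LEMMA 1.

(1) *If $(\sigma,i)$ is good, then $B(\sigma,i)\subseteq c_i\cap h_{M(\sigma)}$, and $\sigma$ is stable on $B(\sigma,i)$.*

(2) *If $(\sigma,i)$ is good, $c\in\mathcal C$ and $\sigma^+\subseteq c\subseteq B(\sigma,i)$, then $c=h_{M(\sigma)}=B(\sigma,i)$.*

(3) *Every $\rho\in c_i^*$ has an extension $\sigma$ such that $(\sigma,i)$ is good and $B(\sigma,i)=h_{M(\sigma)}=c_i$.*

*Proof.* Every finite subset of $B(\sigma,i)$ lies in $\sigma^+$ or in some $D_x$ on which $\sigma$ is stable. This gives (1). In the situation of (2), $M$ converges to $M(\sigma)$ on every text for $c$ beginning with $\sigma$. Thus $c=h_{M(\sigma)}\supseteq B(\sigma,i)\supseteq c$. For (3), take a non-empty locking sequence extending $\rho$. ∎

The learners we construct code finitely many variables into their hypotheses. One of them is a finite set $P$ of elements known to have occurred. A ***sweep up to $n$*** takes $n+1$ rounds, in which the learner asks $0,1,\dots,n$ in turn. In each of these rounds, the current example and every positively answered element are added to $P$. Afterwards, $P$ contains all examples received during the sweep and all earlier examples that are at most $n$. Hypotheses held during a sweep denote $\emptyset$. Auxiliary hypotheses of this kind already appear in [14, Theorem 9].

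The next theorem combines sweeps with knowledge of the largest example, a resource also studied in [9].

THEOREM 1. *$INC(m,k)=CONSV$ for all $m,k\in\{1,2,\dots\}\cup\{*\}$. Moreover, $BEM_*=CONSV$.*

*Proof.* Let $\mathcal C\in INC(*,*)$. By Lemma 1, the pairs $(B(\sigma,i),\sigma^+)$ with $(\sigma,i)$ good form a tell-tale system. Hence $INC(*,*)\subseteq CONSV$. A learner that stores every example can answer its own queries, so $INC(1,1)\subseteq BEM_*$. It remains to show $CONSV\subseteq INC(1,1)$.

Take a tell-tale system for $\mathcal C$. The learner always stores the largest example seen. It starts with $P=\emptyset$ and $n=0$.

(α) Sweep up to $n$. If $j=j(P,n)$ exists, go to (β). Otherwise increase $n$ by one and repeat (α).

(β) Guess $K_j$, and keep the hypothesis while the examples belong to $K_j$. When an example $x\notin K_j$ arrives, increase $n$ beyond $x$ and beyond the stored example, and go to (α).

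By induction, at the end of each sweep $P$ is the set of all examples seen. Suppose there were infinitely many sweeps on a text for $c$. By Observation 1, the learner would enter (β) with $K_j=c$ and never leave it, a contradiction. Hence it eventually stays in (β). Then $R_j\subseteq P\subseteq K_j$, and all later examples lie in $K_j$. So $R_j\subseteq c\subseteq K_j$, and therefore $c=K_j$. ∎

The link between unbounded example memory and set-driven learning goes back to Kinber and Stephan [10]. Note that Theorem 1 corrects the remark after Definition 4 of [14], which identifies $BEM_*$ with unrestricted learning in the limit.

### 3.2. *On the Power of Feed-Back Queries*

Without a stored example, the learner has no bound on the data it has overlooked. What it may safely guess then depends on the phases it has gone through. We therefore arrange tell-tales in a tree.

A ***tree*** is a set $V\subseteq\mathbb N^*$ that contains the empty sequence (the root) and is closed under prefixes. The ***path*** of a node $v$ of length $r\geq 1$ is the list $v_1,\dots,v_r=v$ of its non-empty prefixes. Suppose that every node $v$ other than the root carries

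- sets $B_v\subseteq g_v\subseteq\mathbb N$,
- a number $b_v$ such that $T_v=B_v\cap[0,b_v]$ is non-empty, and
- a function $Q_v$ mapping each number to a finite set of numbers.

For the root we set $T_v=\emptyset$. Intuitively, $v$ is a phase in which $g_v$ is guessed and examples from $B_v$ are overlooked. At the start of the phase the past is inspected up to $b_v$, and each example $x$ prompts the queries $Q_v(x)$.

A ***layering*** at $v$ is a list of finite sets $E_1,\dots,E_r$ with $T_{v_s}\subseteq E_s\subseteq B_{v_s}$ for all $s\le r$. It is ***exposed*** if there are $s<t\le r$ and $y\in E_s\setminus B_{v_t}$ such that

$$y\le b_{v_t}\qquad\text{or}\qquad y\in Q_{v_t}(x)\text{ for some }x\in E_t .$$

DEFINITION 4. *Let $k\in\mathbb N\cup\{*\}$. A* ***tell-tale tree of width $k$*** *for $\mathcal C$ is a decidable tree labeled as above, in which $B_v$ and $g_v$ are uniformly decidable, $b_v$ and the lists $Q_v(x)$ are uniformly computable, and $|Q_v(x)|\le k$. The following must hold for all $c\in\mathcal C$ and all nodes $v$, where $v$ is not the root in (2) and (3).*

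(1) *If $T_v\subseteq c$, then $v$ has a child $w$ with $B_w=g_w=c$.*

(2) *If $T_v\subseteq c\subseteq B_v$, then $c=g_v$.*

(3) *If $c$ is the union of an unexposed layering at $v$, then $c=g_v$.*

*$TT_k$ is the collection of all indexable classes having such a tree.*

Condition (3) concerns only the finite concepts of the class. We can now state the main result.

THEOREM 2. *$FB_k\subseteq TT_k\subseteq FB_{k+1}$ for all $k\in\mathbb N$, and $FB_*=TT_*$. In particular, $\bigcup_{k\in\mathbb N}FB_k=\bigcup_{k\in\mathbb N}TT_k$.*

*Proof.* We treat $k=*$ simultaneously, reading $*+1$ as $*$.

CLAIM 1. $FB_k\subseteq TT_k$.

Let $M$ be a $(0,k)$-learner for $\mathcal C$. The nodes are the coded sequences $v=((\sigma_1,i_1),\dots,(\sigma_r,i_r))$ of good pairs in which each $\sigma_s$ is a prefix of the next. Put $B_v=B(\sigma_r,i_r)$ and $g_v=h_{M(\sigma_r)}$. Let $b_v$ be the largest number that occurs in $\sigma_r$ or is asked by $M$ while reading $\sigma_r$. Then $\sigma_r^+\subseteq T_v$.

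For $x\in B_v$, let $Q_v(x)$ be the set of queries $M$ makes on hypothesis $M(\sigma_r)$ and example $x$. This is computable, since $\sigma_rx\in c_{i_r}^*$. For $x\notin B_v$, let $Q_v(x)=\emptyset$.

Conditions (1) and (2) follow from Lemma 1. For Condition (3), let $c\in\mathcal C$ be the union of an unexposed layering $E_1,\dots,E_r$ at $v$. Put $E'_s=E_s\setminus\bigcup_{t>s}E_t$. Then

$$y>b_{v_t}\qquad\text{whenever } s<t\text{ and }y\in E'_s. \tag{2}$$

For if $y\le b_{v_t}$, then $y\in B_{v_t}$ because the layering is unexposed. Hence $y\in T_{v_t}\subseteq E_t$, contrary to $y\in E_s'$.

Write $\sigma_t=\sigma_{t-1}\rho_t$, with $\sigma_0$ empty. Let $\tau_t$ list $E'_t$, and pick $a\in\sigma_r^+$. Then

$$\rho_1\tau_1\,\rho_2\tau_2\cdots\rho_r\tau_r\,a\,a\,a\cdots$$

is a text for $c$. We show by induction on $t$ that $M$ holds the hypothesis $M(\sigma_t)$ after $\rho_t$ and throughout $\tau_t$. For $t=r$ we include the tail $aaa\cdots$.

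Before $\rho_t$ the hypothesis is $M(\sigma_{t-1})$. By (2), the examples seen so far differ from $\sigma_{t-1}^+$ only by elements above $b_{v_t}$. No such element is asked in the run on $\sigma_t$. Thus $M$ behaves on $\rho_t$ exactly as in that run, and reaches $M(\sigma_t)$.

Now consider a round of $\tau_t$ or, if $t=r$, of the tail. Let $x\in E_t$ be its example and $D$ the set of earlier examples, and assume that the hypothesis is still $M(\sigma_t)$. The queries are $Q_{v_t}(x)$. They miss $D\setminus B_{v_t}$, since this set lies in $E_1\cup\dots\cup E_{t-1}$ and the layering is unexposed. So the answers are those $M$ would get after an extension of $\sigma_t$ with range $D\cap B_{v_t}$. As $\sigma_t$ is stable on $B_{v_t}$, the hypothesis does not change.

Hence $M$ converges to $M(\sigma_r)$ on a text for $c$, and $c=g_v$. This proves Claim 1.

CLAIM 2. $TT_k\subseteq FB_{k+1}$.

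Fix a tell-tale tree for $\mathcal C$. We need three preparations.

First, enumerate the pairs $(B_u,T_u)$, for $u$ a child of the root, as $(K_j,R_j)_{j\in\mathbb N}$. By Conditions (1) and (2) and $B_u\subseteq g_u$, this is a tell-tale system.

Second, for a node $w$ other than the root put

$$G(j,w)=\{x\in B_w\mid B_w\cap[0,x]=K_j\cap[0,x]\}.$$

This set lies in $B_w\cap K_j$. If $z\in K_j\setminus G(j,w)$, then $B_w$ and $K_j$ differ within $[0,z]$. Thus

$$z\in K_j\setminus G(j,w)\quad\text{implies}\quad G(j,w)\subseteq[0,z]. \tag{3}$$

Third, following the idea behind the collapse for infinite concepts in [5], we fix a computable function $\chi$ that takes every value infinitely often on every infinite $c_i$. To obtain it, regard coded triples $(i,y,l)$ as tasks. For $x=0,1,\dots$, serve the least unserved task $(i,y,l)\le x$ with $x\in c_i$ by setting $\chi(x)=y$. If there is none, set $\chi(x)=0$. Every task with $c_i$ infinite is eventually served, because only finitely many $x$ are spent on smaller tasks.

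The learner starts with $P=\emptyset$, $n=0$, and $v$ the root. It runs through *cycles*, each beginning at (α).

(α) Replace $n$ by $1+\max(P\cup\{n\})$, and sweep up to $n$.

(β) Let $j=j(P,n)$. Let $w=va$ be the child of $v$ with the least $a\le n$ such that $T_w\subseteq P\subseteq G(j,w)$. If $j$ or $w$ does not exist, go to (α). Otherwise put $G=G(j,w)$.

(γ) Sweep up to the maximum of $\{b_w\}\cup\bigcup_{x\in P}Q_w(x)$, computed with the present $P$. In each round of this sweep, also ask $Q_w(x)$ for the current example $x$, and add the positively answered elements to $P$. If afterwards $P\not\subseteq G$, go to (α).

(δ) Guess $g_w$. On example $x$, ask $Q_w(x)\cup\{\chi(x)\}$. If $x$ and all positively answered elements lie in $G$, change nothing and remain in (δ); such a round is called *quiet*. Otherwise let $z$ be the least of them outside $G$, and add $x$ and $z$ to $P$. If $z\notin K_j$, replace $v$ by $w$; if $z\in K_j$, keep $v$. Go to (α).

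Step (β) consumes no round. A hypothesis codes all variables and the position in this program. It denotes $g_w$ in (δ) and $\emptyset$ elsewhere. So the hypothesis space is uniformly decidable, and at most $k+1$ queries are made per round.

Fix a text for $c\in\mathcal C$. Throughout the run we have $T_v\subseteq P\subseteq c$.

We first show that there is a last cycle. Otherwise $n$ tends to infinity, and the sweeps in (α) make $P$ increase to $c$. By Observation 1, $j$ is eventually constant with $K_j=c$. From then on $v$ is constant too, since every $z$ found in (δ) belongs to $c$.

By Condition (1), $v$ has a child $w$ with $T_w\subseteq c=G(j,w)$. Take the least such child. Every smaller child $w'$ has $T_{w'}\not\subseteq c$ or $G(j,w')\subset c$, so it eventually fails the test in (β). Hence $w$ is eventually chosen. Since then $G=c$, the test in (γ) is passed and all later rounds are quiet. This is a contradiction.

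Thus the learner eventually remains in (δ), with fixed $w$ and $G$, and converges. We have to show $c=g_w$.

*Case 1.* $c$ is infinite.

Let $y\in c$. Infinitely many $x\in c$ satisfy $\chi(x)=y$. One of them arrives in a quiet round of the last cycle after $y$ has occurred. Hence $y\in G$. Thus $T_w\subseteq c\subseteq B_w$, and Condition (2) gives $c=g_w$.

*Case 2.* $c$ is finite.

Let $v_1,\dots,v_r=w$ be the path of $w$. For $s<r$, let *cycle $s$* be the one at whose end $v$ became $v_s$. Let cycle $r$ be the last cycle. Let $E_s$ consist of

- the set $P$ at the start of (γ) in cycle $s$,
- the examples received during (γ) in cycle $s$, and
- the examples of the quiet rounds of cycle $s$.

The tests in (β), (γ) and (δ) ensure $T_{v_s}\subseteq E_s\subseteq B_{v_s}$. So these sets form a layering at $w$.

Its union is $c$. Examples from quiet rounds of cycles $1,\dots,r$ are covered by definition. Any other cycle with a quiet round ended with some $z\in K_j\setminus G$. By (3), the examples of its quiet rounds are at most $z$, so the next sweep (α) put them into $P$. All remaining examples were put into $P$ on arrival. Examples of the last two kinds therefore belong to $E_r$.

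The layering is unexposed. Suppose $y\in E_s\setminus B_{v_t}$, with $s<t$, witnesses the contrary. Then $y$ occurred before cycle $t$, and it was asked in (γ) or in a quiet round of cycle $t$. The answer was positive, and $y$ lies outside the set $G\subseteq B_{v_t}$ of that cycle. So either the test in (γ) failed or the round was not quiet. Both are impossible.

Condition (3) now gives $c=g_w$. ∎

As a first use of the theorem, we extend the separation $FB\subset CONSV$ to unboundedly many queries. The witness is the class used in [14].

THEOREM 3. $FB_*\subset CONSV$.

*Proof.* The inclusion follows from Theorem 1. Let $\mathcal C$ consist of $\{a\}^+$ and the languages $L_{j,l}=\{a,\dots,a^j\}\cup\{b^j,a^l\}$ for $j,l\ge1$. It belongs to $CONSV$ [14, Theorem 5].

Suppose $\mathcal C$ has a tell-tale tree. The root has a child $v$ with $B_v=\{a\}^+$. Choose $j$ with $T_v\subseteq L_{j,1}$. Then $v$ has a child $w$ with $B_w=g_w=L_{j,1}$. Choose $a^l\notin L_{j,1}$ whose code exceeds $b_w$ and which lies outside the finite set $\bigcup_{x\in B_w}Q_w(x)$. The layering $E_1=T_v\cup\{a^l\}$, $E_2=L_{j,1}$ is unexposed, and its union is $L_{j,l}\ne g_w$. This contradicts Condition (3). ∎

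### 3.3. *On the Limitations of Characterizations*

The ***index set*** of a learning type consists of all programs that decide "$x\in c_i$" for an enumeration $(c_i)$ of a class of that type. The index set of $TT_k$ is arithmetical. Indeed, Definition 4 asks for finitely many programs, and its conditions quantify only over numbers and finite sets. In contrast, we have the following.

THEOREM 4. *For all integers $k,m\geq1$, the index sets of $FB_k$ and of $BEM_m$ are $\Pi^1_1$-complete. Hence no arithmetical condition characterizes any of these types.*

We use the classical fact that there is a uniformly decidable sequence of trees $S\subseteq\mathbb N^*$ for which well-foundedness, i.e., having no infinite branch, is $\Pi^1_1$-complete (cf. [16, Chapter 16]). We first turn $S$ into a class $\mathcal D_S$. Afterwards we add concepts that use up all the queries, or all the memory, of a learner.

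Let $\hat S$ consist of the non-empty finite sets $u=\{n_1<\dots<n_r\}$ for which some $(s_1,\dots,s_r)\in S$ satisfies $s_t\le n_t$ for all $t$. Membership in $\hat S$ is decidable. If $S$ is well-founded, then by König's lemma there is no infinite sequence in $\hat S$ in which each set is a proper initial part of the next.

The domain $X$ consists of *markers* $\mu_0,\mu_1,\dots$ and of the set $W=\bigcup_n I_n$, where $I_n=\{(n,u)\mid u\subseteq[0,n]\}$ is the $n$th *block*. For $u\in\hat S$ put

$$A_u=\{\mu_{\min u}\}\cup\bigl(W\setminus\{(n,u\cap[0,n])\mid n\ge\min u\}\bigr).$$

So $A_u$ misses exactly one element of each block from $\min u$ on. Let $\mathcal D_S$ consist of $W$, all sets $W\cup\{\mu_e\}$, and all $A_u$. This class of infinite concepts is indexable, uniformly in $S$.

Suppose $S$ has an infinite branch $(p_1,p_2,\dots)$, and let $n_1<n_2<\cdots$ satisfy $n_t\ge p_t$. Then every $u_t=\{n_1,\dots,n_t\}$ belongs to $\hat S$. Write $A_0=W$, $A_t=A_{u_t}$ and $O_t=\{(n,u_t)\mid n_t\le n<n_{t+1}\}$. The sets $A_t$ are pairwise different, and for $t\geq1$:

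(F1) $A_{t-1}$ and $A_t$ agree on the blocks $I_n$ with $n<n_t$.

(F2) $O_t$ is what $A_t$ misses from the blocks $I_n$ with $n_t\le n<n_{t+1}$, and $O_t\subseteq A_{t-1}$.

Inside a sequence, a finite set stands for a fixed listing of it. A partial function $\delta$ from pairs (state, element) to states, together with a start state, ***separates*** $\mathcal D_S$ if its state sequence converges on every repetition-free text for every concept, and texts for different concepts give different limits.

LEMMA 2.

(1) *If $S$ is well-founded, then $\mathcal D_S$ has an iterative learner that is defined on all inputs.*

(2) *If $S$ has an infinite branch, then no function separates $\mathcal D_S$.*

*Proof.* (1) The learner guesses $W$ until a first marker $\mu_e$ arrives. From then on it keeps a set $P$, initially $\{\mu_e\}$. Say that $P$ *confirms* $u\in\hat S$ if $P\subseteq A_u$ and $I_n\setminus\{(n,u)\}\subseteq P$ for some $n\ge\max u$. The confirmed sets can be computed from $P$, since only blocks meeting $P$ matter.

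Suppose that $P$ confirms $u$ by means of $n$, and that $P'\supseteq P$ confirms $u'$. Then $\min u'=e\le n$, and the element of $I_n$ missing from $A_{u'}$ must be $(n,u)$. So $u$ is an initial part of $u'$. In particular, $P$ confirms at most one set. The learner follows the first rule that applies.

(i) If $P$ includes a block $I_n$ with $n\ge e$, guess $W\cup\{\mu_e\}$ and leave $P$ unchanged.

(ii) If $P$ confirms $u$, guess $A_u$, and add the next example to $P$ iff it lies outside $A_u$.

(iii) Guess $\emptyset$, and add the next example to $P$.

This learner identifies $W$. Now let the target contain $\mu_e$. Once an example is added under (ii), that $u$ is never confirmed again. By well-foundedness, only finitely many sets are ever confirmed. So the learner eventually stays with (i), with (ii) for a fixed $u$, or with (iii).

Under (i) the guess is correct. Under (ii), almost all elements of the target lie in $A_u$. The target is then $A_u$, because every other concept contains $(n,u)$ for all large $n$. Under (iii), almost all elements of the target enter $P$. Then (i) or (ii) would eventually apply, so this case does not occur.

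(2) Suppose $\delta$ separates $\mathcal D_S$. Feed it $W$ block by block, and let $q_0$ be the limit. Choose $n_1\ge p_1$ such that convergence has taken place by the end of the segment $\rho_0$ listing the blocks below $n_1$. Then $\delta(q_0,x)=q_0$ for all $x$ in later blocks.

Let $\rho_0,\dots,\rho_{t-1}$ and $n_1,\dots,n_t$ be given. Continue with the elements of $A_t$ in the blocks from $n_t$ on, block by block, preceded by $\mu_{n_1}$ if $t=1$. By (F1), this yields a repetition-free text for $A_t$. Let $q_t$ be the limit. Choose $n_{t+1}>n_t$ with $n_{t+1}\ge p_{t+1}$ such that convergence has taken place before block $n_{t+1}$, and let $\rho_t$ be the part of the continuation before that block. Then $\delta(q_t,x)=q_t$ for all $x\in A_t$ in the blocks from $n_{t+1}$ on.

By (F2), $\rho_0\,O_1\,\rho_1\,O_2\,\rho_2\cdots$ is a repetition-free text for $W\cup\{\mu_{n_1}\}$, and reading $O_t$ leaves the state $q_{t-1}$ unchanged. So $\delta$ passes through the pairwise different states $q_0,q_1,\dots$ on this text, a contradiction. ∎

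*Proof of Theorem 4.* The index sets are in $\Pi^1_1$, because they ask for programs that satisfy an arithmetical condition on all texts. Hardness follows from the next two claims. In both, $Y=\{y_0,y_1,\dots\}$ is a set of new elements, and $Y_e=\{y_0,\dots,y_e\}$.

CLAIM 1. *From $S$ one can compute an indexable class that belongs to $FB_k$ iff $S$ is well-founded.*

The domain is $Y\cup(\mathbb N\times X)$. To each pair $(e,x)$ assign a set $\Pi(e,x)\subseteq Y\setminus Y_e$ of $k$ *probes*. To each triple $(e,D,y)$, where $D\subseteq X$ is finite and $y\in\Pi(e,x)$ for some $x\in D$, assign infinitely many *seals* in $Y\setminus Y_e$. By a coding of tuples, we make all these sets pairwise disjoint and the role of each element computable. The class consists of

- the set $Y$,
- the sets $L^e=Y_e\cup(\{e\}\times L)$ for $L\in\mathcal D_S$ and $e\in\mathbb N$, and
- the finite sets $Y_e\cup(\{e\}\times D)\cup\{y,z\}$, where $z$ is a seal of $(e,D,y)$.

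Let $S$ be well-founded. The learner guesses $Y$ until a first pair $(e,x)$ arrives. Beginning with this round, it runs the learner of Lemma 2 on the second components of the pairs, and translates its guess $h$ into $Y_e\cup(\{e\}\times h)$. It asks $\Pi(e,x)$ on each pair $(e,x)$, and ignores examples from $Y_e$.

After a positive answer, or an example from $Y\setminus Y_e$, it starts a search instead. It asks the elements of $Y\setminus Y_e$ one by one, and watches the examples, until it finds that a seal outside $Y_e$ has occurred. It then keeps the finite concept determined by that seal as its guess.

On $Y$ and on $L^e$ no search is started, and the learner succeeds. On a finite concept, the probe $y\in\Pi(e,x)$ occurs either before or after the first occurrence of $(e,x)$. In both cases a search is started, and it finds the seal.

Conversely, let $M$ be a $(0,k)$-learner for the class. Take a locking sequence $\sigma$ for $Y$ with $\sigma^+=Y_e$ for some $e$. We identify $x$ with $(e,x)$ and write $\Pi(x)$ for $\Pi(e,x)$. Let $L\in\mathcal D_S$, and let $\rho\in L^*$ be repetition-free. We show that

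$$M\text{ asks only probes from }\textstyle\bigcup_{x}\Pi(x)\text{ while reading }\rho\text{ after }\sigma. \tag{4}$$

There is a non-empty repetition-free extension $\rho'\in L^*$ of $\rho$ such that no further repetition-free extension within $L$ changes $q=M(\sigma\rho')$. Otherwise we could alternately force a mind change and append the least unused element of $L$, obtaining a text for $L^e$ on which $M$ diverges. Since $\rho'$ extends to a repetition-free text for $L$, we have $h_q=L^e$.

Extend $\sigma\rho'$ to a locking sequence $\sigma\rho'\tau$ for $L^e$, and let $a$ occur in $\rho'$. On $\sigma\rho'\tau aaa\cdots$, the learner asks only a finite set $N$ of elements. Choose $x\in L$ not occurring in $\rho'$ such that $\{x\}\cup\Pi(x)$ is disjoint from $N$. Let $Q$ be the set of queries on hypothesis $q$ and example $x$.

Suppose some $y\in\Pi(x)$ is not in $Q$. Let $D$ be the set of elements of $L$ in $\rho'x\tau$, and choose a seal $z\notin N\cup Q$ of $(e,D,y)$. Consider the text

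$$\sigma\,y\,z\,\rho'\,x\,\tau\,a\,a\,a\cdots$$

for a finite concept. The examples $y,z$ leave the hypothesis unchanged, since $\sigma$ is locking for $Y$. On $\rho'x$ the learner behaves as it does directly after $\sigma$, and ends with $q$. On $\tau aaa\cdots$ it behaves as it does after $\sigma\rho'$, since $x,y,z\notin N$. So it converges to a hypothesis for the infinite set $L^e$, which is wrong. Hence $\Pi(x)\subseteq Q$, and $|Q|\le k$ gives $Q=\Pi(x)$.

Consequently, on $\sigma\rho'xxx\cdots$ every round with example $x$ has the same negative answers, and $M$ keeps $q$. Suppose a probe $y$ of an element of $\rho'$ is not asked while $\rho'$ is read. Since $y\notin\Pi(x)$, it is not asked later either. Choose a seal $z$ of $(e,(\rho'x)^+,y)$ that is never asked in this run. Then $M$ also converges to $q$ on the text $\sigma yz\rho'xxx\cdots$ for a finite concept, which is again wrong.

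So all $k|\rho'|$ probes of elements of $\rho'$ are asked within the $|\rho'|$ rounds of $\rho'$. There is no room for any other query, and (4) follows.

The probes in (4) lie outside $L^e$, so all answers are negative. Let $\delta(q',x)$ be the hypothesis $M$ computes from $q'$ and $x$ when all answers are negative. Started in $M(\sigma)$, the function $\delta$ separates $\mathcal D_S$. By Lemma 2, $S$ is well-founded. This proves Claim 1.

CLAIM 2. *From $S$ one can compute an indexable class that belongs to $BEM_m$ iff $S$ is well-founded.*

The domain consists of $X$, $Y$, and new seals $z_{D,l}$ for finite $D\subseteq X$ and $l\in\mathbb N$. The concepts are the sets $L\cup Y$ for $L\in\mathcal D_S$, and the sets $D\cup Y_l\cup Z\cup\{z_{D,l}\}$ for $Z\subseteq Y$ with $|Z|\le m$.

Let $S$ be well-founded. Run the learner of Lemma 2 on the examples from $X$, add $Y$ to its guesses, and store the (up to) $m$ examples $y_i$ of largest index. If a seal $z_{D,l}$ arrives, guess the union of $D\cup Y_l\cup\{z_{D,l}\}$ with the memory, and from then on add every new example to the guess. This learns the class, since every element of $Z\setminus Y_l$ seen before the seal is still stored.

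Now let $S$ have an infinite branch $(p_1,p_2,\dots)$, and suppose $M$ is an $(m,0)$-learner for the class. We construct numbers $n_1<n_2<\cdots$ with $n_t\geq p_t$, and sequences $\sigma_0,\sigma_1,\dots$ with the following properties:

- $\sigma_t$ is a locking sequence for $A_t\cup Y$, and contains $\mu_{n_1}$ if $t\geq1$;
- $\sigma_t^+\cap W=A_t\cap\bigcup_{n<n_{t+1}}I_n$;
- $\sigma_t^+\cap Y=Y_l$ for some $l\ge t$.

We obtain $\sigma_0$ and $n_1$ by prolonging a locking sequence for $W\cup Y$.

Let $\sigma_{t-1}$ and $n_t$ be given, with $\sigma_{t-1}^+\cap Y=Y_l$. By (F1), $\sigma_{t-1}^+\subseteq A_t\cup Y$. Fix a pool of $d$ elements of $Y\setminus Y_l$, where $\binom dm>2^{m+1}(d+1)^{m-1}$. For each $m$-element subset $Z$ of the pool, choose $\tau_Z$ such that $\sigma_{t-1}Z\tau_Z$ is locking for $A_t\cup Y$. Choose $n_{t+1}$ larger than $n_t$, $p_{t+1}$ and the numbers of all blocks met by these finitely many sequences. Prolong each $\tau_Z$ so that $\sigma_{t-1}Z\tau_Z$ has the three properties required of $\sigma_t$. Note that $O_t$ is now fixed.

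Let $\pi$ be either $\sigma_{t-1}$ or $\sigma_{t-1}O_t$. By (F2) and the locking property, $M(\pi Z)=M(\sigma_{t-1})$ for all $Z$. Different sets $Z$ must therefore lead to different memories. Otherwise, appending the seal $z_{D,l}$ with $D=\pi^+\cap X$ forever would give the same limit on texts for two different concepts.

A memory after $\pi Z$ that differs from $Z$ consists of a subset of the memory after $\pi$ and at most $m-1$ pool elements. So for each of the two choices of $\pi$, at most $2^m(d+1)^{m-1}$ sets $Z$ lead to a memory other than $Z$. By the choice of $d$, some $Z_t$ leads to the memory $Z_t$ for both. Put $\tau_t=\tau_{Z_t}$ and $\sigma_t=\sigma_{t-1}Z_t\tau_t$.

By (F2), the sequence $\sigma_0\,O_1Z_1\tau_1\,O_2Z_2\tau_2\cdots$ is a text for $W\cup\{\mu_{n_1}\}\cup Y$. By induction, after $\tau_t$ the learner has the same hypothesis and memory as after $\sigma_t$. These hypotheses describe the pairwise different sets $A_t\cup Y$. So $M$ diverges, a contradiction. ∎

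COROLLARY 5. *All relations in (1) hold.*

*Proof.* Theorems 1 to 3 give the inclusions, the equalities, and $FB_*\neq CONSV$. The index set of each $TT_k$ is arithmetical. That of $FB_k$ is not, by Theorem 4 for $k\geq1$ and by Lemma 2 for $k=0$. Hence the remaining inclusions are proper. ∎

### 3.4. *A Sufficient Condition for Learning with One Query*

By Theorem 2, a tree of width $0$ suffices for membership in $FB$. For instance, let $\mathcal C\in CONSV$ have no finite concept. Take all sequences $v=(j_1,\dots,j_r)$ as nodes, with $B_v=g_v=K_{j_r}$ and $b_v=\max R_{j_r}$. Condition (3) is vacuous, and we recover the collapse from [5] in its version for decidable hypothesis spaces.

A class has ***finite thickness*** if each element belongs to only finitely many of its concepts [1]. Lange and Zeugmann [14] showed that finite thickness does not imply incremental learnability, by means of a class outside $CONSV$. They obtained iterative learnability under the stronger assumption that the concepts containing a given element can be listed effectively. For feed-back learning, failure to be in $CONSV$ turns out to be the only obstacle.

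THEOREM 6. *An indexable class of finite thickness belongs to $FB$ iff it belongs to $CONSV$.*

*Proof.* One direction follows from Theorem 1. For the other, let $(K_j,R_j)$ be a tell-tale system for $\mathcal C=\{c_i\mid i\in\mathbb N\}$. We construct a tree of width $0$.

For $a\le n$, let $J(a,n)$ be the set of the numbers

$$\min\{j\mid K_j\cap[0,n]=c_i\cap[0,n]\},\qquad\text{where } i\le n\text{ and }a\in c_i.$$

Let $\Gamma(a,n)$ consist of $J(a,n)$ together with the set of pairs $(j,j')\in J(a,n)^2$ for which $K_j\cap[0,n]\subseteq K_{j'}$. This finite object is computable. By finite thickness, $J(a,n)$ is, for all large $n$, the set of least $K$-indices of the concepts containing $a$. Hence $\Gamma(a,n)$ is eventually constant in $n$.

The nodes are the sequences $v=((a,j_1,n_1),\dots,(a,j_r,n_r))$ with $a\le n_1<\dots<n_r$ such that

$$j_s\in J(a,n_s),\qquad R_{j_s}\subseteq[0,n_s],\qquad K_{j_s}\cap[0,n_s]\subseteq K_{j_{s+1}}\ \text{ if } s<r.$$

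Put $g_v=K_{j_r}$, $b_v=n_r$, $Q_v(x)=\emptyset$, and

$$B_v=\{x\in K_{j_r}\mid\Gamma(a,n)=\Gamma(a,n_r)\text{ whenever }n_r\le n\le x\}.$$

Then $T_v=K_{j_r}\cap[0,n_r]$ includes $\{a\}\cup R_{j_r}$. Condition (2) follows at once.

For Condition (1), let $T_v\subseteq c$. Then $a\in c$; if $v$ is the root, pick any $a\in c$. Let $j$ be least with $K_j=c$. For large $n$, appending $(a,j,n)$ gives a child $w$ with $B_w=g_w=c$.

For Condition (3), we first show that $y\in B_{v_s}$ and $y>n_{s+1}$ imply $y\in B_{v_{s+1}}$. In this situation $\Gamma(a,n)$ is constant for $n_s\le n\le y$. Hence $j_{s+1}\in J(a,n_s)$, and the pair $(j_s,j_{s+1})$ is recorded in $\Gamma(a,n_s)=\Gamma(a,y)$. Thus $y\in K_{j_{s+1}}$, and so $y\in B_{v_{s+1}}$.

Now let $c$ be the union of an unexposed layering at $v$, and let $y\in E_s$ with $s<r$. If $y>n_r$, repeated use of the last paragraph gives $y\in B_v$. If $y\le n_r$, then $y\in B_v$ because the layering is unexposed. Hence $T_v\subseteq c\subseteq B_v$, and $c=g_v$ by Condition (2). Therefore $\mathcal C\in TT_0\subseteq FB$. ∎

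## 4. CONCLUSIONS AND OPEN PROBLEMS

Lange and Zeugmann showed that example memory and feed-back each fall short of conservative learning. One unit of each already reaches it, and further units add nothing (cf. Theorem 1). Queries alone do not reach it (cf. Theorem 3). Tell-tale trees describe what they do achieve, and determine the required number of queries up to one (cf. Theorem 2).

The extra query lets the learner search the past while it keeps up with the queries that new examples demand. The classes in the proof of Theorem 4 leave no query to spare. Convergence then depends on the well-foundedness of a tree, and no arithmetical condition can express that.

Three questions remain open. First, for bounded example memory our answer is only negative. Does $\bigcup_m BEM_m$ have an arithmetical characterization, as $\bigcup_k FB_k$ does? Second, the learner in Theorem 2 need not be conservative. How many extra queries, if any number suffices, make a feed-back learner conservative? Third, does Theorem 6 remain true with finite elasticity in place of finite thickness?
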